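# SHARP BOUNDS FOR FEASIBLE WEIGHTED PATH-FOLLOWING IN CONVEX POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how the weights affect the number of steps needed by feasible primal-dual path-following to minimize a convex polynomial of even degree $d\ge4$ under linear constraints. Directions and step lengths are arbitrary, with two restrictions. The duality gap of the iterates may not exceed its initial value, and each step must either stay in the prescribed neighborhood along its whole segment or keep the linearized dual slack nonnegative. If the weights are imposed by the starting point and the smallest one is $\eta$, reaching the gap $\varepsilon$ takes order $\eta^{-1/2}\varepsilon^{-(d-2)/(4d)}$ steps in the worst case. If they may change, from a central start, subject to a lower bound $\eta\le1/2$, the order is $\eta^{1/2}\varepsilon^{-(d-2)/(4d)}+\varepsilon^{-(d-4)/(4d-4)}+\ln(1/\varepsilon)$. For quartics, the order is $\varepsilon^{-1/8}$ with equal weights, $\varepsilon^{-1/14}$ with the best fixed weights and a componentwise neighborhood, and $\ln(1/\varepsilon)$ with free weights. The constants depend on the problem, and the upper bounds are existence results. The lower bounds come from explicit polynomials in two variables. They disprove the linear convergence stated by Kebbiche and Benterki.

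*AMS 2010 Subject Classification:* 90C25, 90C51, 90C60.

*Key words:* linearly constrained convex programming, convex polynomial, weighted path-following method, primal-dual interior point method, lower complexity bound.

## 1. INTRODUCTION

Weighted paths allow a primal-dual method to start from any strictly feasible point. They are well understood for linear programming [13] and linear complementarity problems [6]. For linear programming, changing the weights improves the dependence on the dimension [16]. Iteration bounds proportional to $\ln(1/\varepsilon)$ are also known for convex quadratic objectives [18] and under a scaled Lipschitz condition [15].

Kebbiche and Benterki [14] state the bound $O(\sqrt n\,\eta^{-1}\ln(1/\varepsilon))$ for every sufficiently differentiable convex objective, where $\eta$ is the smallest weight. They propose three ways to improve it: the choice of the weights, of the step length and of the search direction. Their analysis identifies the new dual slack with its linearization, which is legitimate for a quadratic objective.

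The known limitations of path-following are mainly of two kinds. The first counts the segments needed to cross a neighborhood of the central path of a linear program [1, 2, 3]. We borrow this viewpoint, but on a fixed linear program the convergence is always at least linear. The second consists of smooth, nonpolynomial convex programs with ill-behaved central paths [4, 9]. On the positive side, a primal barrier method needs $\tilde O(\varepsilon^{-2/3})$ iterations on smooth convex programs [11], and the ellipsoid method approximately solves convex polynomial programs in polynomial time [21]. We know of no earlier sharp bound for feasible path-following in terms of the degree and the weights.

In this paper, we find how much the three proposals of [14] can achieve together for a convex polynomial of even degree $d\ge4$. Put
$$\alpha=\frac{d-2}{4d},\qquad \gamma=\frac{d-4}{4(d-1)}.$$
The table gives the worst-case order of the least number of steps that reduce the gap from $1$ to $\varepsilon$. The steps and neighborhoods are those of Section 2, and the constants depend on the problem.

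| Choice of the weights | $d=4$ | $d\ge6$ |
|---|---|---|
| Imposed by the start, smallest weight $\eta$ | $\eta^{-1/2}\varepsilon^{-1/8}$ | $\eta^{-1/2}\varepsilon^{-\alpha}$ |
| Variable, at least $\eta\in[0,\frac12]$, central start | $\eta^{1/2}\varepsilon^{-1/8}+\ln\frac1\varepsilon$ | $\eta^{1/2}\varepsilon^{-\alpha}+\varepsilon^{-\gamma}$ |
| Best fixed weights for the given $\varepsilon$, componentwise neighborhood | $\varepsilon^{-1/14}$ | $\varepsilon^{-\gamma}$ (within a factor $\ln\frac1\varepsilon$ if $d=6$) |

Thus small weights, which only worsen the bound of [14], are necessary for the best complexity. The upper bounds show that suitable full Newton steps exist, without accounting for the cost of finding them. The lower bounds do not cover curved steps or dual infeasible iterates.

Section 2 describes the class of methods. Section 3 studies the chords of a weighted path. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

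We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Inequalities and absolute values of vectors are componentwise. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, $\eta$ or the weights.

## 2. FEASIBLE WEIGHTED PATH-FOLLOWING METHODS

We consider the problem
$$(P)\qquad \min\{f(x):Ax=b,\ x\ge0\},$$
where $f$ is a convex polynomial on $\mathbb R^n$ of degree at most $d$, and $d\ge4$ is even. The matrix $A$ has full row rank and may have no rows. We assume that
$$F_{int}=\{z=(x,y,s):Ax=b,\ A^Ty+s=\nabla f(x),\ (x,s)>0\}$$
is nonempty. The gap of $z$ is $g(z)=x^Ts$.

Put $D(x,a)=f(x)-f(a)-\nabla f(a)^T(x-a)$. For $z,z'\in F_{int}$ and any feasible $a$, convexity gives
$$f(x)-f(a)\le s^T(x-a)\le g(z),\tag{2.1}$$
$$(x-x')^T(s-s')=D(x,x')+D(x',x)\ge0.\tag{2.2}$$
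By (2.1), $f$ is coercive on the feasible set, so it attains its minimum $f^*$. By (2.2) with $z'$ fixed, the points with $g(z)\le n$ form a bounded set. We fix a closed ball $\Omega$ containing their $x$-components and the optimal set.

For $w>0$, the function $f(x)-\sum w_i\ln x_i$ has a unique feasible minimizer. Hence there is a unique $z(w)\in F_{int}$ with $Xs=w$. The map $w\mapsto z(w)$ is semialgebraic, and it is continuous by the implicit function theorem. The Newton system for the target $w$ is
$$A\Delta x=0,\qquad \nabla^2f(x)\Delta x-A^T\Delta y-\Delta s=0,\qquad X\Delta s+S\Delta x=w-Xs.\tag{2.3}$$
A *full Newton step* sets $x^+=x+\Delta x$, $y^+=y+\Delta y$ and $s^+=\nabla f(x^+)-A^Ty^+$.

As in [14], weight vectors $r>0$ are normalized by $\|r\|=\sqrt n$. The weights of a point are $r(z)=\sqrt n\,Xs/\|Xs\|$. We use three neighborhoods:
$$C_r(\theta)=\{z\in F_{int}:\|Xs-\mu r\|\le\theta\mu,\text{ where }\mu=r^TXs/n\},$$
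$$W_r(\Gamma)=\{z\in F_{int}:\max_i(x_is_i/r_i)\le\Gamma\min_i(x_is_i/r_i)\},$$
$$V(\eta)=\{z\in F_{int}:r(z)\ge\eta e\}.$$
The algorithm of [14] uses $C_r(\theta)$ with $\theta=(1-\sqrt2/2)\min r_i$. This set is contained in the componentwise neighborhood $W_r(2)$. In $V(\eta)$ the weights may vary, and $V(0)=F_{int}$.

For a step from $z$ to $z^+$, put $h=x^+-x$. For $0\le t\le1$, let $z_t$ be the point with
$$x_t=x+th,\qquad y_t=y+t(y^+-y),\qquad s_t=\nabla f(x_t)-A^Ty_t.$$
The *linearized slack* is $\hat s=s+\nabla^2f(x)h-A^T(y^+-y)$.

**Definition 2.1.** Let $\mathcal N\subset F_{int}$. A step between two points of $\mathcal N$ is *admissible* if at least one of the following holds:

(I) $z_t\in\mathcal N$ for all $t\in[0,1]$;

(II) $\hat s\ge0$.

It is *regular* if both hold and it is a full Newton step for a positive target. For $0<\varepsilon\le1/2$, a *run in $\mathcal N$ of length $K$* is a sequence $z^0,\dots,z^K$ of points of $\mathcal N$, joined by admissible steps, with $g(z^0)=1$, all $g(z^k)\le1$, and $g(z^K)\le\varepsilon$.

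Condition (I) covers line searches that stay in the neighborhood, and (II) is the usual dual ratio test. The value $g(z^0)=1$ is a normalization of $f$.

*Remark 2.1.* A step of [14] from $z\in C_r(\theta)$ satisfies (II). Indeed, its target $w=(1-\theta/\sqrt n)\mu r$ satisfies $\|w-Xs\|\le2\theta\mu$. Also $x_is_i\ge(\eta-\theta)\mu$, where $\eta=\min r_i>3\theta$. Since $\Delta x^T\Delta s\ge0$, the system (2.3) gives
$$\|(XS^{-1})^{1/2}\Delta s\|\le\|(XS)^{-1/2}(w-Xs)\|.$$
Therefore $|\Delta s_i|/s_i\le2\theta/(\eta-\theta)<1$.

## 3. CHORDS OF A WEIGHTED PATH

Let $\mathcal L=\{h:\nabla^2f(x)h=0\text{ for all }x\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$. For $h\in\mathcal L$, the number $\nabla f(x)^Th$ is independent of $x$. Thus $D(x,a)$ depends on $x$ only through $\Pi(x-a)$.

In this section, $a\in\Omega$ and $0<\delta\le\delta_0$, where $\delta_0$ is an arbitrary fixed constant. We begin with a Hölder error bound; see [17] for bounds of this type.

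**Lemma 3.1.** *If $D(x,a)\le\delta$, then $\|\Pi(x-a)\|\le C\delta^{1/d}$.*

*Proof.* Take a unit vector $k\in\mathcal L^\perp$ and put $p(t)=D(a+tk,a)$. This polynomial is convex and nonnegative, and $p(0)=0$.

If $p(1)=0$, then $p\equiv0$. A finite convex function that is constant on one line is constant on every parallel line [20, Section 8]. This would give $k\in\mathcal L$, which is impossible. By compactness, $p(1)\ge c$ uniformly in $a$ and $k$.

For $0<t\le1$, Lagrange interpolation at the nodes $jt/d$, $0\le j\le d$, gives
$$p(1)\le Ct^{-d}\max_{[0,t]}p=Ct^{-d}p(t).$$
For $t\ge1$, convexity gives $p(t)\ge ct$. So $p(t)\ge c\min(t,t^d)$, and the result follows. □

The next lemma is the source of our exponents. Its last step is Glaeser's argument [10], which was applied to third derivatives of convex functions in [7, 19].

**Lemma 3.2.** *There is a matrix $H$, depending on $a$ and $\delta$ and with at most $n$ rows, such that for all $x,x'$ in the convex set $G=\{x:D(x,a)\le\delta\}$ and all $h$,*
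$$\|H(x-x')\|\le2n,\qquad \|\nabla^3f(x)[h,h]\|\le C\delta^{\frac12+\frac1d}\|Hh\|^2.$$

*Proof.* We may assume $\mathcal L^\perp\ne\{0\}$. The set $G_0=(G-a)\cap\mathcal L^\perp$ is a convex body in $\mathcal L^\perp$. By John's theorem, there are a point $k_0$ and a linear isomorphism $H_0$ from $\mathcal L^\perp$ onto a Euclidean space such that
$$\mathbb B\subset H_0(G_0-k_0)\subset n\mathbb B,$$
where $\mathbb B$ is the unit ball. With $H=H_0\Pi$, the first inequality holds. By Lemma 3.1, the diameter of $G_0$ is at most $C\delta^{1/d}$, so $\|\Pi h\|\le C\delta^{1/d}\|Hh\|$.

The polynomial $\xi\mapsto D(a+k_0+H_0^{-1}\xi,a)$ takes values in $[0,\delta]$ on $\mathbb B$. All norms on polynomials of degree at most $d$ are equivalent, so its Hessian is bounded by $C\delta$ on $n\mathbb B$. Hence $\phi(x)=h^T\nabla^2f(x)h$ is at most $C\delta\|Hh\|^2$ on $G$.

The tensor $\nabla^4f(x)$ depends only on $\Pi x$, and it vanishes when one of its arguments lies in $\mathcal L$. Within distance $1$ of $G$, we therefore have $\|\nabla^2\phi\|\le C\|\Pi h\|^2$. Since $\phi\ge0$ everywhere, Taylor's formula in the direction $-\nabla\phi(x)$ gives, for $x\in G$ and $0<t\le1$,
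$$t\|\nabla\phi(x)\|\le C(\delta+t^2\delta^{2/d})\|Hh\|^2.$$
It remains to take $t=(\delta/\delta_0)^{1/2-1/d}$. □

**Lemma 3.3.** *Let $z=z(w)$ and $z^+=z(w^+)$. Suppose that $\|\nabla^3f(x_t)[h,h]\|\le E$ for $0\le t\le1$. Put*
$$w_t=(1-t)w+tw^+,\qquad \pi_i=h_i(s_i^+-s_i),\qquad \hat w=Sh+X\hat s.$$
*Then the step is the full Newton step for the target $\hat w$, we have $\|\hat s-s^+\|\le E$, and*
$$\max\{|(X_ts_t-w_t)_i|,\ |\hat w_i-w_i^+|\}\le|\pi_i|+E\max(x_i,x_i^+),\tag{3.1}$$
$$\sum_i|\pi_i|\le2\sum_i\Big(\sqrt{w_i}-\sqrt{w_i^+}\Big)^2.\tag{3.2}$$

*Proof.* The triple $(h,y^+-y,\hat s-s)$ solves (2.3) for $\hat w$. The second derivative of $s_t$ has norm at most $E$. So $\|\hat s-s^+\|\le E$ and $\|s_t-(1-t)s-ts^+\|\le E$. Now (3.1) follows from the identities
$$X_t((1-t)s+ts^+)=w_t-t(1-t)\pi,\qquad Sh+Xs^+=w^+-\pi.$$
Finally,
$$\pi_i=w_i+w_i^+-x_is_i^+-x_i^+s_i\le\Big(\sqrt{w_i}-\sqrt{w_i^+}\Big)^2,$$
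and $\sum\pi_i\ge0$ by (2.2). This gives (3.2). □

We shall follow continuous *target curves* $w(\cdot)>0$ with $e^Tw\le1$, whose coordinates do not increase along the curve. All those of Section 4 belong to finitely many semialgebraic families.

We use the monotonicity and uniform finiteness theorems [8, Chapter 3] in the following form. In a semialgebraic family of continuous functions on intervals, each function is piecewise monotone, with a number of pieces bounded independently of the parameters. We apply this to $k^Tx(w(\cdot))$, including $k\in\mathbb R^n$ among the parameters. A related use of algebraicity, for the curvature of the central path, appears in [5].

**Lemma 3.4.** *Suppose that $D(x,a)\le\delta$ on an arc of a target curve. For every $E>0$, the arc can be cut into at most $1+C(\delta^{1/2+1/d}/E)^{1/2}$ pieces such that any two points of one piece satisfy the hypothesis of Lemma 3.3.*

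*Proof.* Each coordinate of $Hx$ has a bounded number of monotone pieces and oscillation at most $2n$. So the curve $Hx$ has length at most $C$. Cut it into pieces of length at most $c(E/\delta^{1/2+1/d})^{1/2}$. The chords lie in $G$, and Lemma 3.2 applies. □

**Lemma 3.5.** *Fix $0<\vartheta\le1/2$. Let a target curve with $w\ge(\varepsilon^2/n)e$ consist of $O(\ln(1/\varepsilon))$ arcs. Suppose that $D(x,a_j)\le\delta_j\le\delta_0$ and $s\ge\sigma_je>0$ on the $j$-th arc, where $a_j\in\Omega$. Then the ends of the curve $z(w(\cdot))$ can be joined, through points of this curve, by at most*
$$C\ln\frac1\varepsilon+C\sum_j\big(\delta_j^{1/2+1/d}/\sigma_j\big)^{1/2}\tag{3.3}$$
*full Newton steps with positive targets. Each step satisfies $\hat s>0$ and $|X_ts_t-w_t|\le\vartheta w_t$ for $0\le t\le1$.*

*Proof.* Since $x$ and $s$ are bounded, we have $c\varepsilon^2\le x_i\le C$. By piecewise monotonicity, $\ln x_i$ has total variation at most $C\ln(1/\varepsilon)$. The same holds for $\ln s_i=\ln w_i-\ln x_i$. After $C\ln(1/\varepsilon)$ cuts, every $x_i$ and $s_i$ therefore varies by a factor of at most $1+\vartheta/8$ on each piece.

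Add the ends of the arcs and the cuts of Lemma 3.4 for $E=\vartheta\sigma_j/8$. For consecutive cut points, the right side of (3.1) is at most $\vartheta w_i/4$. Moreover, $w_t\ge w/2$ and $E<s_i^+$. Lemma 3.3 gives the result. □

## 4. UPPER BOUNDS ON THE NUMBER OF STEPS

Fix an optimal solution $\bar x$ with maximal support $B$, and let $J$ be the complement of $B$. For feasible $x$,
$$f(x)-f^*=D(x,\bar x)+\nabla f(\bar x)^T(x-\bar x),\tag{4.1}$$
and both terms on the right are nonnegative. Let $z(\tau,\omega)$ be the point $z(w)$ with $w_i=\tau/n$ on $B$ and $w_i=\omega/n$ on $J$.

**Lemma 4.1.** *Let $0<\omega\le\tau\le n$, $z=z(\tau,\omega)$ and $\delta=\max(\omega,\tau^{d/(d-1)})$.*

1) *We have $D(x,\bar x)\le C\delta$ and $s\ge c\min(\tau,\omega\delta^{-1/d})\,e$.*

2) *If $\tau^{d/(d-1)}\le\omega\le\tau'\le\tau$ and $z'=z(\tau',\omega)$, then $D(x',x)\le C\tau^{d/(d-1)}$.*

*Proof.* By (4.1) and Lemma 3.1, the optimal set is the polyhedron of feasible $x$ with $\Pi(x-\bar x)=0$ and $\nabla f(\bar x)^T(x-\bar x)=0$. Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Every optimal point vanishes on $J$. With $\Delta=f(x)-f^*\le n$, we obtain
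$$\|\Pi(x-\bar x)\|+\|x_J\|\le C\Delta^{1/d}.\tag{4.2}$$

By (2.1), $\bar x^Ts\le g(z)\le\tau$, so $\|s_B\|\le C\tau$. Consider the subspace $\mathcal H=\{k:Ak=0,\ \Pi k=0,\ k_J=0\}$. For $k\in\mathcal H$, both $k$ and $-k$ are feasible directions at $\bar x$. Therefore
$$s_B^Tk_B=\nabla f(x)^Tk=\nabla f(\bar x)^Tk=0.$$
The distance from $h\in\ker A$ to $\mathcal H$ is at most $C(\|\Pi h\|+\|h_J\|)$. Hence
$$|s_B^Th_B|\le C\tau(\|\Pi h\|+\|h_J\|)\qquad(h\in\ker A).\tag{4.3}$$

1) By (2.1), (4.2) and (4.3), we have $\Delta\le\omega+C\tau\Delta^{1/d}$. Thus $\Delta\le C\delta$ and $\|x_J\|\le C\delta^{1/d}$. The two bounds follow from (4.1) and $s_i=w_i/x_i$.

2) Put $h=x'-x$ and $Y=h^T(s'-s)$, so that $D(x',x)\le Y\le C$. By the proof of 1), $x_i,x_i'\le C\omega^{1/d}$ for $i\in J$. For these indices,
$$h_i(s_i'-s_i)=-\frac{\omega h_i^2}{nx_ix_i'}\le-c\,\omega^{1-2/d}h_i^2.$$
Apply (4.3) to $s$ and $s'$, and use Lemma 3.1. This gives
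$$Y\le C\tau Y^{1/d}+C\tau\|h_J\|-c\,\omega^{1-2/d}\|h_J\|^2\le C\tau Y^{1/d}+C\tau^2\omega^{2/d-1}.$$
The assumption on $\omega$ gives $\tau^2\omega^{2/d-1}\le\tau^{d/(d-1)}$. Hence $Y\le C\tau^{d/(d-1)}$. □

We now give the upper bounds. A *dyadic arc* is one on which the parameter of the curve decreases by a factor $2$; the last arc may be shorter.

**Theorem 4.1** (imposed weights). *Fix $(P)$ and $0<\theta_0<1$. Let $z^0\in F_{int}$ have gap $1$, and put $r=r(z^0)$ and $\eta=\min r_i$. There is a run of regular steps in $C_r(\theta_0\eta)$, starting at $z^0$, of length at most $C\eta^{-1/2}\varepsilon^{-\alpha}$.*

*Proof.* Follow $w=\tau r/e^Tr$ from $\tau=1$ to $\tau=\varepsilon$. On a dyadic arc beginning at $\tau$, we have $D(x,\bar x)\le\tau$ by (2.1) and (4.1).

Apply Lemma 3.4 with $E=c_1\eta\tau$, where $c_1$ is a small constant. This takes $C\eta^{-1/2}\tau^{-\alpha}$ cuts. Add $C\eta^{-1/2}$ cuts equally spaced in the square root of the parameter, so that (3.2) gives $\sum|\pi_i|\le c_1\eta\tau$.

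Write $w_t=\mu_tr$, where $\mu_t\ge\tau/(2n)$. On the arc, $s\ge c\eta\tau e$. For $c_1$ small enough, Lemma 3.3 therefore gives $\hat s>0$, $\hat w>0$ and
$$\|X_ts_t-\mu_tr\|\le\theta_0\eta\mu_t/2.$$
In particular, $s_t>0$. Replacing $\mu_t$ by $\mu=r^TX_ts_t/n$ does not increase the left side, and $\mu\ge\mu_t/2$. Thus $z_t\in C_r(\theta_0\eta)$. Summing over the arcs proves the theorem. □

**Theorem 4.2** (variable weights). *Fix $(P)$, and let $0\le\eta\le1/2$. There is a run of regular steps in $V(\eta)$, starting at the central point $z(e/n)$, of length at most*
$$C\big(\eta^{1/2}\varepsilon^{-\alpha}+\varepsilon^{-\gamma}+\ln(1/\varepsilon)\big).$$

*Proof.* We follow $z(\tau,\omega)$ in two stages:

- First, $\omega$ decreases from $1$ to $\varepsilon$, with $\tau=\omega/\max(2\eta,\omega^{1/d})$.
- Then $\omega=\varepsilon$ is kept fixed, and $\tau$ decreases to $\varepsilon$.

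Throughout, $\max(2\eta\tau,\tau^{d/(d-1)})\le\omega\le\tau$. So Lemma 4.1 gives $s\ge c\tau e$.

Apply Lemma 3.5 with $\vartheta=1/3$. The ratio of the smallest to the largest coordinate is at least $2\eta$ for $w_t$, and hence at least $\eta$ for $X_ts_t$. Thus $z_t\in V(\eta)$.

On a dyadic arc of the first stage, take $a_j=\bar x$ and $\delta_j=C\omega$. Its contribution to (3.3) is at most
$$C(\omega^{1/2+1/d}/\tau)^{1/2}\le C\big(\eta^{1/2}\omega^{-\alpha}+\omega^{-(d-4)/(4d)}\big).$$
On a dyadic arc of the second stage, take its first point as $a_j$. Lemma 4.1(2) allows $\delta_j=C\tau^{d/(d-1)}$, and the contribution is $C\tau^{-\gamma}$. Since $(d-4)/(4d)\le\gamma$, summation gives the result. □

**Theorem 4.3** (best fixed weights). *Fix $(P)$ and $\Gamma>1$. For every $\varepsilon\in(0,1/2]$, there are weights $r$ and a run of regular steps in $W_r(\Gamma)$, starting at $z(r/e^Tr)$, of length at most*
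$$C\varepsilon^{-1/14}\quad(d=4),\qquad C\varepsilon^{-\gamma}\ln(1/\varepsilon)\quad(d=6),\qquad C\varepsilon^{-\gamma}\quad(d\ge8).$$

*Proof.* We use Lemma 3.5 with $(1+\vartheta)/(1-\vartheta)\le\Gamma$. If $B$ is empty, the first stage of the preceding proof with $\eta=0$ follows the central path down to the gap $\varepsilon$, and its bound suffices.

Otherwise, choose $\xi\in[\varepsilon,1]$ and follow $z(\tau,\xi\tau)$. The parameter goes from the value $\tau\in[1,n]$ at which the gap is $1$ down to $\tau=\varepsilon$. By Lemma 4.1(1), a dyadic arc contributes to (3.3) at most
$$C\xi^{-1/2}\tau^{\frac{6-d}{4(d-1)}}\quad\text{if }\tau\ge\xi^{d-1},\qquad C\xi^{\frac{d+2}{4d}}\tau^{-\alpha}\quad\text{if }\tau\le\xi^{d-1}.$$
For $d=4$, the sum is at most $C(\xi^{-1/2}+\xi^{3/8}\varepsilon^{-1/8})$, and we take $\xi=\varepsilon^{1/7}$. For $d\ge6$, we take $\xi=\varepsilon^{1/(d-1)}$ and sum the first expression. □

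## 5. EXAMPLES AND LOWER BOUNDS

The examples confine the iterates to a thin curved strip, which a straight step soon leaves. The mechanism is related to the Maratos effect.

Write $d=2q$, put $\kappa=2q^4$, and define
$$\Phi(u,v)=\kappa\big[(u^2+v^2)^q+v^2\big]+(1-u)^2v^2+u^{q+1}v.$$

**Lemma 5.1.** *The polynomial $\Phi$ is convex and has degree $d$. For $|u|\le1$, it satisfies $\Phi\ge u^d+v^2$.*

*Proof.* The second derivatives of the three terms in a direction $(h_1,h_2)$ are bounded below, respectively, by
$$4\kappa u^{d-2}h_1^2+\kappa(1+u^2)h_2^2,$$
$$v^2h_1^2-14(1-u)^2h_2^2\ \ge\ v^2h_1^2-28(1+u^2)h_2^2,$$
$$-v^2h_1^2-\big[\tfrac14q^2(q+1)^2+q+1\big]u^{d-2}h_1^2-(q+1)u^2h_2^2.$$
The first bound uses $u^2\le1+u^{d-2}$, and the others follow by completing squares. The sum is nonnegative because $\kappa\ge q+29$ and $4\kappa\ge\frac14q^2(q+1)^2+q+1$.

The degree is $d$ because $q+2\le d$. The last assertion follows from $2|u^{q+1}v|\le u^{d+2}+v^2$. □

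Both examples have two variables and no equality constraints.

**Example 1.** Let $f(x)=\Lambda\Phi(u,v)$, where $u=x_1$ and $v=x_2-1$. Then $s=\Lambda(\Phi_u,\Phi_v)$.

**Example 2.** Let $f(x)=\Lambda\Phi(u,v)$, where $u=x_1+x_2-2$ and $v=M(x_1-x_2)$. Then $s=\Lambda(\Phi_u+M\Phi_v,\ \Phi_u-M\Phi_v)$.

In both cases $f^*=0$, and $\Phi_u>0$ on $F_{int}$. Call a point of $F_{int}$ *local* if $|u|,|v|\le\rho$, where $\rho>0$ is small and depends only on $d$. By Lemma 5.1, we can fix $\Lambda\ge1$ so large that $\Lambda\Phi\le1$ implies $|u|,|v|\le\rho$. By (2.1), all points of a run are then local. The constant $M\ge1$ will be fixed in Theorem 5.2. In Lemmas 5.2–5.4, the constants depend only on $d$.

We have
$$\Phi_u=d\kappa u(u^2+v^2)^{q-1}-2(1-u)v^2+(q+1)u^qv,$$
$$\Phi_v=v\big[2\kappa+d\kappa(u^2+v^2)^{q-1}+2(1-u)^2\big]+u^{q+1}.$$
In particular,
$$|v|\le|u|^{q+1}+|\Phi_v|.\tag{5.1}$$
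For a step, put $\hat\Phi_u=\Phi_u+\Phi_{uu}(u^+-u)+\Phi_{uv}(v^+-v)$, with the derivatives taken at $(u,v)$. In both examples, (II) implies $\hat\Phi_u\ge0$.

**Lemma 5.2.** 1) *Every local point satisfies $u>0$, $v^2\le Cu^{d-1}$, $\Phi_u\le Cu^{d-1}$ and $g(z)\le C\Lambda u$.*

2) *A step between local points with $u^+\le u$ satisfies $\hat\Phi_u\le Cu^{d-1}$. If it satisfies* (II), *then $u^+\ge cu$.*

*Proof.* 1) Since $2|u|^q|v|\le|u|^{1/2}(|u|^{d-1}+v^2)$, we have
$$0<\Phi_u=d\kappa u^{d-1}-2v^2+O\big(|u|^{1/2}(|u|^{d-1}+v^2)\big).\tag{5.2}$$
For small $\rho$, this gives $u>0$, $2v^2\le d\kappa u^{d-1}(1+O(u^{1/2}))$ and $\Phi_u\le Cu^{d-1}$. The gap bound follows from $|\Phi_v|\le Cu$ in Example 1, and from $s_1+s_2=2\Lambda\Phi_u$ in Example 2.

2) By 1),
$$\Phi_{uu}=(d-1)d\kappa u^{d-2}(1+O(u^{1/2})),\qquad \Phi_{uv}=-4v+O(u^q).$$
Put $t=u^+/u$, so that $|v^+|\le Ctu^{q-1/2}$. Then
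$$\hat\Phi_u=-(d-2)d\kappa u^{d-1}+2v^2+O\big((t+u^{1/2})u^{d-1}\big)\le\big[-(d-3)d\kappa+C(t+u^{1/2})\big]u^{d-1}.$$
Both assertions follow. □

We say that $\mathcal N$ has *width $(\lambda,p)$* if all its local points satisfy $|\Phi_v|\le\lambda u^p$. In Example 1, we use $p=d$ and various $\lambda>0$. In Example 2, we have $M|\Phi_v|<\Phi_u$, and we always use $p=d-1$ and $\lambda=C_0/M$, where $C_0\ge1$ comes from Lemma 5.2. In both cases $p\ge q+1$.

**Lemma 5.3.** *Let $\mathcal N$ have width $(\lambda,p)$. An admissible step between local points, with $\lambda u^{p-q-1}\le1$ at its start, satisfies*
$$u-u^+\le Cu\,(\lambda u^{p-q-1})^{1/2}.$$

*Proof.* Assume $\ell=u-u^+>0$, and put $\zeta=\lambda u^p\le u^{q+1}$. Let $\psi(t)$ be the value of $\Phi_v$ at $x_t$. Then $|\psi(0)|,|\psi(1)|\le\zeta$. By (5.1) at both ends, $|v_t|\le2u^{q+1}$ on the segment. Consequently, on the segment,
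$$\Phi_{vv}\ge1,\qquad|\Phi_{uv}|\le Cu^q,\qquad\Phi_{uuv}\ge((1-t)u)^{q-1}-Cu^{q+1}.$$
The mean value theorem gives $|v^+-v|\le C(u^q\ell+\zeta)$. The other third derivatives are bounded, so
$$\psi''(t)\ge(1-t)^{q-1}u^{q-1}\ell^2-C(u^q\ell^2+\zeta).\tag{5.3}$$

Under (I), we have $|\psi(1/2)|\le\zeta$, and hence
$$\int_0^1\min(t,1-t)\psi''(t)\,dt=\psi(0)+\psi(1)-2\psi(1/2)\le4\zeta.$$
Under (II), the number $\psi(0)+\psi'(0)$ is nonnegative in Example 1. In Example 2, it is at least $-\hat\Phi_u/M\ge-C\zeta$. Hence
$$\int_0^1(1-t)\psi''(t)\,dt=\psi(1)-\psi(0)-\psi'(0)\le C\zeta.$$
In either case, (5.3) gives $u^{q-1}\ell^2\le C\zeta$ when $\rho$ is small. □

**Lemma 5.4.** *Let $\mathcal N$ have width $(\lambda,p)$. A sequence of admissible steps between local points that leads from $u\ge2u_*$ to $u\le u_*$ has at least $c(\lambda u_*^{p-q-1})^{-1/2}$ steps.*

*Proof.* Start from the last point with $u\ge2u_*$. If the next step satisfies (I), move its starting point along the segment until $u=2u_*$. If it satisfies (II), Lemma 5.2 gives $u\le Cu_*$. Thus all remaining steps start at $u\le C_1u_*$ for a constant $C_1$.

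If $\lambda(C_1u_*)^{p-q-1}>1$, the assertion is trivial for small $c$. Otherwise, by Lemma 5.3, each step decreases $u$ by at most $Cu_*(\lambda u_*^{p-q-1})^{1/2}$. The total decrease is at least $u_*$. □

We now give the lower bounds. Their constants depend only on $d$ and $\Gamma$, and $\varepsilon$ is below a threshold depending only on these numbers. By Lemma 5.2, every run starts at $u^0\ge c$. By Lemma 5.1 and (2.1), it ends at $u\le\varepsilon^{1/d}$.

**Theorem 5.1** (imposed weights). *In Example 1, let $\Gamma>1$, $0<\eta\le1$ and $r=(\sqrt{2-\eta^2},\eta)$. Every run in $W_r(\Gamma)$ has length at least $c\,\eta^{-1/2}\varepsilon^{-\alpha}$.*

*Proof.* We have $x_2s_2\le\Gamma\eta\,x_1s_1$. By Lemma 5.2, the neighborhood has width $(C\eta,d)$. Apply Lemma 5.4 with $u_*=\varepsilon^{1/d}$, noting that $(q-1)/(2d)=\alpha$. □

Since $C_r(\theta_0\eta)\subset W_r\big((1+\theta_0)/(1-\theta_0)\big)$, this matches Theorem 4.1.

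**Theorem 5.2** (variable weights). 1) *In Example 1, for $0\le\eta\le1$, every run in $V(\eta)$ has length at least $c\,\eta^{1/2}\varepsilon^{-\alpha}$.*

2) *In Example 2, with $M$ a sufficiently large constant, every run in $F_{int}$ has length at least $c(\varepsilon^{-\gamma}+\ln(1/\varepsilon))$.*

*Proof.* 1) We may assume $\eta>0$. On $V(\eta)$ we have $\eta x_2s_2\le\sqrt2\,x_1s_1$, so the width is $(C/\eta,d)$. Apply Lemma 5.4 with $u_*=\varepsilon^{1/d}$.

2) By the width bound and (5.1), $|v|\le Cu^{q+1}$. Then (5.2) gives $\Phi_u\ge u^{d-1}$. Since $x_1,x_2\ge1/2$, we obtain $g(z)\ge u^{d-1}$. Lemma 5.4 with $u_*=\varepsilon^{1/(d-1)}$ gives at least
$$c\,u_*^{-(q-2)/2}=c\,\varepsilon^{-\gamma}$$
steps, which suffices for $d\ge6$.

For $d=4$, we have $p=q+1$. If $M$ is large, Lemma 5.3 gives $u^+\ge u/2$ at every step. So at least $c\ln(1/\varepsilon)$ steps are needed. □

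For each $\eta$ and $\varepsilon$, one of the two examples thus matches Theorem 4.2.

**Theorem 5.3** (best fixed weights). *Let $\Gamma>1$, and let the weights $r$ be arbitrary, possibly depending on $\varepsilon$. Every run in $W_r(\Gamma)$ has length at least $c\,\varepsilon^{-1/14}$ in Example 1 with $d=4$, and at least $c\,\varepsilon^{-\gamma}$ in Example 2 with $d\ge6$.*

*Proof.* The second assertion follows from Theorem 5.2. For the first, put $\xi=\min(1,r_1/r_2)$. Here
$$\Phi_u=128u^3+3u^2v-(2-130u)v^2.\tag{5.4}$$

*Case 1: $\xi\ge\varepsilon^{1/7}$.* The neighborhood has width $(C/\xi,4)$. At the last point of the run, $u\Phi_u\le\Gamma\xi\varepsilon$ and $0<\Phi_v\le2\varepsilon$. By (5.1) and (5.4), $\Phi_u\ge u^3-C\varepsilon^2$ at this point, so $u^4\le C\xi\varepsilon$. Lemma 5.4 with $u_*=C(\xi\varepsilon)^{1/4}$ gives at least
$$c\,\xi^{3/8}\varepsilon^{-1/8}\ge c\,\varepsilon^{-1/14}$$
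steps.

*Case 2: $\xi<\varepsilon^{1/7}$.* Now the beginning of the run is slow. For $0<u\le\rho$, the roots of (5.4) in $v$ are $\varphi_\pm(u)=\pm8u^{3/2}a_\pm(\sqrt u)$, where $a_\pm$ are analytic near $0$ and $a_\pm(0)=1$. Hence $\varphi_+''\ge1$ for small $\rho$. Write
$$\Phi_u=R\chi,\qquad\chi=\varphi_+(u)-v,\qquad R=(2-130u)(v-\varphi_-(u)).$$
Since $\Phi_v>0$ implies $v>-u^3$, every local point has $R\ge u^{3/2}$ and $\chi>0$.

Consider the run until $u\le u^0/2$ for the first time. If the last of these steps satisfies (I), shorten it so that it ends at $u=u^0/2$. If it satisfies (II), use Lemma 5.2. In both cases, all the points considered have $u\ge c$. They also satisfy $u\Phi_u\le\Gamma\xi x_2\Phi_v\le C\xi$, and so $0<\chi\le C\xi$.

Regard $R$ and $\chi$ as functions of $t$ along one of these steps. Then $\chi''\ge(u^+-u)^2$. Under (I), we have $\chi(1/2)>0$. Under (II),
$$R(0)\big(\chi(0)+\chi'(0)\big)+R'(0)\chi(0)\ge0.$$
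Since $R(0)\ge c$ and $|R'(0)|\le C$, this gives $\chi(0)+\chi'(0)\ge-C\xi$.

The two integral identities in the proof of Lemma 5.3, applied to $\chi$, now give $(u^+-u)^2\le C\xi$. Halving $u^0$ therefore takes at least $c\,\xi^{-1/2}\ge c\,\varepsilon^{-1/14}$ steps. □

**Corollary 5.1.** *Consider the minimization over $x\ge0$ of the convex quartic*
$$f(x)=32(u^2+v^2)^2+32v^2+(1-u)^2v^2+u^3v,\qquad u=x_1,\quad v=x_2-1.$$
*There is no strictly feasible start from which the iterates of the algorithm of [14] all remain in $C_r(\theta)$ while their gaps tend to zero geometrically. Hence [14, Theorem 4.1] fails for convex quartics.*

*Proof.* This is Example 1 with $\Lambda=1$, and Lemmas 5.2–5.4 hold for every $\Lambda$. Suppose that such iterates exist. They are eventually local, and $u^k\le C\beta^k$ for some $\beta<1$, with constants depending on the start. Their steps are admissible by Remark 2.1. Moreover, $C_r(\theta)\subset W_r(2)$ has width $(\lambda,4)$ for some $\lambda$. Lemma 5.4 gives $k\ge c\beta^{-k/2}$ for all large $k$, which is impossible. □

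*Remark 5.1.* If an equality constraint is wanted in the corollary, add a variable $x_3$ and the equation $x_3=1$. The proof is unchanged.

## 6. CONCLUSION

We have determined the worst-case number of admissible steps for convex polynomial programs, as a function of the precision and the smallest weight. The bounds match up to constants depending on the problem, except for one logarithm for the best fixed weights in degree six.

Within this class of steps, no choice of directions or step lengths restores the logarithmic bound of [14]. Changing the weights restores it for quartics, and in no higher degree. The optimal schedule first makes the weights of the vanishing variables small, and equalizes the weights only at the end.

The following questions remain open:

– How to compute steps that attain Theorem 4.2 with a bounded number of linear systems per step, without knowing the support $B$.

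– How the constants depend on the dimension.

– Whether a logarithmic factor is necessary in Theorem 4.3 for $d=6$.
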